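\documentclass[10pt,letterpaper]{article}
\usepackage[top=1.2in, bottom=1.2in, left=1.5in, right=1.5in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\er}{\mathrm{er}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{On Generalization from Label Proportions:\\ A Proof by One Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \emph{Learning from Label Proportions} (LLP), a learner sees bags of instances and is told only what fraction of each bag is positive. The main theorem of Yu, Choromanski, Kumar, Jebara and Chang says how many bags suffice for the empirical proportion error to control the true one, uniformly over a class of VC dimension $d$. We give a self-contained proof of about a page, consisting of one induction on the number of bags followed by Markov's inequality. It needs no ghost sample, symmetrization, covering numbers, Sauer's lemma or Hoeffding's inequality. It also proves more than the original statement: $24\epsilon^{-2}(d\ln(12/\epsilon)+\ln(2/\delta))$ bags suffice, whatever their size. For bags of size one, the argument is a proof of the classical Vapnik--Chervonenkis theorem.
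\end{abstract}

\section{Introduction}

Many labels are published only in aggregate. A school reports its pass rate, and a clinic reports its share of positive tests. If a classifier of individuals reproduces such proportions on the groups seen so far, will it reproduce them on new groups? This is the basic generalization question in \emph{Learning from Label Proportions} (LLP). Yu et al.\ \cite[Theorem 1]{yu} answered it for independent bags of size $r$, with arbitrary dependence inside each bag. They showed that, for a class of VC dimension $d$, a sample of
\begin{equation}
m \geq \frac{64}{\epsilon^2}\big(2d\ln(12r/\epsilon)+\ln(4/\delta)\big)
\label{eq:yu}
\end{equation}
bags ensures, with probability at least $1-\delta$, that no hypothesis has true proportion error more than $\epsilon$ above its empirical proportion error.

Their proof rests on three imported results: a uniform convergence theorem for real-valued classes, a comparison of covering numbers, and Sauer's lemma. This paper gives a proof that imports none of them. We let each hypothesis place a small fair bet on every bag, so that a hypothesis which overfits becomes exponentially rich (Section \ref{sec:framework}). We then show that the wealth of the richest hypothesis grows slowly in expectation (Section \ref{sec:bag}). The induction splits the class according to the label of one instance, as in a standard proof of Sauer's lemma. Applied to wealth instead of to the number of label patterns, it proves the probabilistic statement directly.

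The bag size never enters the resulting bound. We record what this gives for instance labels (Section \ref{sec:instance}) and for bags of unequal sizes (Section \ref{sec:size}). The complete proof is in the appendix.

\section{Related Works}

\textbf{Generalization bounds for LLP.}
Yu et al.\ \cite{yu} combine the covering number comparison of Sabato and Tishby \cite{sabato} with a uniform convergence theorem from \cite{anthony} and Sauer's lemma \cite{sauer}. Later analyses of proportion matching also build on general theory, through VC bounds \cite{li} or Rademacher complexity \cite{ma}. A bound free of $r$ can be obtained from that theory too, by the contraction inequality \cite{ledoux} and averaging over the positions in a bag. Chaining with Haussler's packing bound \cite{haussler} then removes even the factor $\ln(1/\epsilon)$, which our bound retains. Our contribution is the proof, and we make no claim to a new rate.

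\medskip\noindent\textbf{Proofs of uniform convergence.}
The case $r=1$ of (\ref{eq:yu}) contains the theorem of Vapnik and Chervonenkis \cite{vc}, so any self-contained proof must also prove that theorem. The simplest earlier route we know drops the covering numbers and runs the classical argument on bags. One introduces a ghost sample, swaps bags between the two samples at random, and applies Hoeffding's inequality with a union bound over label patterns. One then counts the patterns by Sauer's lemma, estimates a binomial sum, and solves for $m$. Jensen's inequality shortens the symmetrization (see \cite{portier} for a recent example) but does not remove it. Csik\'os and Mustafa \cite{csikos} present a folklore proof for finite set systems that replaces symmetrization by repeated subsampling. It still uses Sauer's lemma, Chernoff's bound and a union bound, and it ends with a recurrence for the sample size. In these proofs, the induction behind Sauer's lemma is one component among several. In ours, a similar induction does everything except the final application of Markov's inequality.

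\medskip\noindent\textbf{Borrowed ideas.}
The observation behind Lemma \ref{lem:split} is the one used to prove Pajor's form of Sauer's lemma \cite{pajor}. The probability of shattering random points was used by Hanneke \cite{hanneke} in active learning. Goel, Hanneke, Moran and Shetty \cite{goel} used it as a potential, together with the same splitting observation, for prediction with abstention. Products of factors $1+t$, analyzed through $\ln(1+t)\ge t-t^2$, appear in the Prod algorithm of Cesa-Bianchi, Mansour and Stoltz \cite{prod}. Reading such a product as a gambler's wealth is a familiar form of Chernoff's method \cite{waudby}. The step we have not seen elsewhere is the recursion (\ref{eq:recursion}) for the largest wealth in a class, which connects these ideas.

\section{The Learning Setting: Bags and Their Proportions}
\label{sec:setting}

We work in the setting of \cite{yu}. Let $\cH\subseteq\{-1,1\}^{\cX}$ be a nonempty class of VC dimension $d<\infty$. A bag is a tuple $z=((x_1,y_1),\dots,(x_r,y_r))\in(\cX\times\{-1,1\})^r$. The training set $S=(z_1,\dots,z_m)$ consists of independent draws from an arbitrary distribution $D$ on bags. The loss of $h$ on a bag compares the predicted and actual proportions:
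\[
\ell_h(z)=L\Big(\frac1r\sum_{j=1}^r\one[h(x_j)=1],\ \frac1r\sum_{j=1}^r\one[y_j=1]\Big).
\]
The true and empirical proportion errors are
\[
\er_D^L(h)=\E_{z\sim D}\,\ell_h(z),\qquad \er_S^L(h)=\frac1m\sum_{i=1}^m\ell_h(z_i).
\]
We assume that $L:[0,1]^2\to\mathbb{R}$ is 1-Lipschitz in its first argument and takes values in an interval of length at most $2$. This covers the losses of \cite{yu}, which are 1-Lipschitz functions of the difference of the two proportions. As usual, suprema over hypotheses are assumed measurable.\footnote{The only subclasses $\cG$ needed below are obtained from $\cH$ by prescribing labels at finitely many points. We need their largest wealths and their shattering indicators to be jointly measurable in the bags and points involved. This is automatic for a countable class of measurable hypotheses. After completing the measures, it also holds whenever $\cH=\{h_\theta\}$ with $(\theta,x)\mapsto h_\theta(x)$ Borel on a product of Polish spaces. Some such condition is needed already for $r=1$ \cite{blumer}.}

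\section{The Framework: Wealth and Shattering}
\label{sec:framework}

Fix $0<\epsilon<1$ and put $\lambda=\epsilon/12$.

\begin{definition}
The \emph{wealth} of $h\in\cH$ after $n$ bags is
\[
W_n(h)=\prod_{i=1}^n u_h(z_i),\qquad\text{where}\quad u_h(z)=1+\lambda\big(\er_D^L(h)-\ell_h(z)\big).
\]
For $\cG\subseteq\cH$, let $W_n(\cG)=\sup_{h\in\cG}W_n(h)$, with $W_n(\emptyset)=0$.
\end{definition}

Each factor lies in $[1-2\lambda,1+2\lambda]$, so it is positive, and $\E_{z\sim D}\,u_h(z)=1$.

Let $\nu_z$ be the distribution of $x_j$ for a uniformly random position $j$ in the bag $z$. Let $\nu=\E_{z\sim D}\,\nu_z$ be the distribution of a random instance of a random bag. A class $\cG$ \emph{shatters} a tuple $(a_1,\dots,a_k)\in\cX^k$ if each of the $2^k$ sign vectors equals $(h(a_1),\dots,h(a_k))$ for some $h\in\cG$. In particular, $\cG$ shatters the empty tuple exactly when $\cG\neq\emptyset$.

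\begin{definition}
Let $\rho_k(\cG)$ be the probability that $\cG$ shatters a tuple of $k$ independent draws from $\nu$. The \emph{shattering potential} of $\cG\subseteq\cH$ is
\[
\Phi(\cG)=\sum_{k\ge0}\lambda^{-k}\rho_k(\cG).
\]
\end{definition}

Since $\rho_k(\cH)=0$ for $k>d$, summing a geometric series gives
\begin{equation}
\Phi(\cH)\le2\lambda^{-d}.
\label{eq:phi}
\end{equation}
This is our only use of the VC dimension.

\section{Generalization Error of the Bag Proportions}
\label{sec:bag}

A single hypothesis plays a fair game, so its expected wealth stays at $1$. The largest wealth in a class can grow in expectation only because the leader may be overtaken. To gain on the leader, a hypothesis must disagree with it on some instances, and each such instance splits the class in two. The shattering potential pays for these splits. The outcome is the following theorem.

\begin{theorem}
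\label{thm:main}
For every bag size $r$, every $m\ge1$ and every $0<\epsilon<1$,
\[
\Prob\Big(\exists h\in\cH:\ \er_D^L(h)>\er_S^L(h)+\epsilon\Big)\le 2\Big(\frac{12}{\epsilon}\Big)^{d}e^{-m\epsilon^2/24}.
\]
\end{theorem}

The theorem is derived in the appendix from two lemmas, which are also proved there. For $x\in\cX$, write $\cG_x^{\pm}=\{h\in\cG:h(x)=\pm1\}$ for the two parts into which $x$ splits $\cG$.

\begin{lemma}
\label{lem:split}
For every $\cG\subseteq\cH$,
\[
\E_{x\sim\nu}\big[\Phi(\cG_x^+)+\Phi(\cG_x^-)\big]\le(1+\lambda)\,\Phi(\cG).
\]
\end{lemma}

\begin{lemma}
\label{lem:wealth}
For every $\cG\subseteq\cH$ and every $n\ge0$,
\[
\E\,W_n(\cG)\le(1+2\lambda^2)^n\,\Phi(\cG).
\]
\end{lemma}

The factor in front of the exponential in Theorem \ref{thm:main} does not involve $m$, so the sample size can be read off by taking logarithms.

\begin{corollary}
\label{cor:sample}
Let $0<\epsilon,\delta<1$ and
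\begin{equation}
m\ge\frac{24}{\epsilon^2}\big(d\ln(12/\epsilon)+\ln(2/\delta)\big).
\label{eq:ours}
\end{equation}
With probability at least $1-\delta$, all $h\in\cH$ simultaneously satisfy $\er_D^L(h)\le\er_S^L(h)+\epsilon$.
\end{corollary}

Condition (\ref{eq:yu}) implies (\ref{eq:ours}) term by term, so Corollary \ref{cor:sample} contains Theorem 1 and Corollary 1 of \cite{yu}. The loss $-L$ satisfies our assumptions whenever $L$ does. Hence the two-sided bound $|\er_D^L(h)-\er_S^L(h)|\le\epsilon$ holds once $\ln(2/\delta)$ is replaced by $\ln(4/\delta)$, a condition that (\ref{eq:yu}) still implies.

\section{From Bag Proportion Error to Instance Label Error}
\label{sec:instance}

In a second step, Yu et al.\ pass from proportions to individual labels under further assumptions on the bags. Those results are separate from the generalization theorem, and we do not reprove them. We only note how their count for nearly pure bags \cite[Lemma 1]{yu} combines with (\ref{eq:ours}). Let $\eta(z)$ be the fraction of the bag $z$ that carries its minority label, and let $e_h(z)$ be the fraction that $h$ misclassifies.

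\begin{corollary}
\label{cor:instance}
Let $L(p,q)=|p-q|$ and assume (\ref{eq:ours}). With probability at least $1-\delta$, every $h\in\cH$ satisfies
\[
\E_{z\sim D}\,e_h(z)\le\er_S^L(h)+\epsilon+2\,\E_{z\sim D}\,\eta(z).
\]
\end{corollary}

\section{Extending the Result to Bags of Unequal Sizes}
\label{sec:size}

The proof uses only one fact about the predicted proportion, namely that it equals $\nu_z\{h=1\}$ for a probability distribution $\nu_z$ determined by the bag. Theorem \ref{thm:main} therefore holds unchanged when $D$ is any distribution on finite nonempty bags. The size may be unbounded, and it may depend on the instances and their labels.

\section{Conclusion}

The generalization theorem for label proportions follows from one induction, which compares the largest wealth in a class with its shattering potential. The argument works directly with the training bags and gives a bound that does not depend on their size. We do not know whether a different potential can also remove the factor $\ln(1/\epsilon)$ without chaining.

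\section{Appendix}

\subsection{Proof of Lemma \ref{lem:split}}

If $\cG_x^+$ or $\cG_x^-$ shatters a tuple $A$, then so does $\cG$. If both do, then $\cG$ also shatters the longer tuple $(A,x)$. Thus
\[
\one[\cG_x^+\text{ shatters }A]+\one[\cG_x^-\text{ shatters }A]
\le\one[\cG\text{ shatters }A]+\one[\cG\text{ shatters }(A,x)].
\]
Averaging over $(A,x)\sim\nu^{k+1}$ gives
\[
\E_{x\sim\nu}\big[\rho_k(\cG_x^+)+\rho_k(\cG_x^-)\big]\le\rho_k(\cG)+\rho_{k+1}(\cG).
\]
Multiply by $\lambda^{-k}$ and sum over $k\ge0$. \qed

\subsection{Proof of Lemma \ref{lem:wealth}}

We use induction on $n$, for all $\cG$ at once. For $n=0$ we have $W_0(\cG)=\rho_0(\cG)\le\Phi(\cG)$. For the step we may assume $\cG\ne\emptyset$. Fix $z_1,\dots,z_n$, put $B(x)=W_n(\cG_x^+)+W_n(\cG_x^-)$, and let $g,h\in\cG$.

The Lipschitz condition gives $|\ell_h(z)-\ell_g(z)|\le\nu_z\{h\ne g\}$. Averaging over $z$ gives $|\er_D^L(h)-\er_D^L(g)|\le\nu\{h\ne g\}$. Hence, for every bag $z$,
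\begin{equation}
u_h(z)\le u_g(z)+\lambda\int\one[h(x)\ne g(x)]\,d(\nu+\nu_z)(x).
\label{eq:lip}
\end{equation}
Next, for every instance $x$,
\begin{equation}
W_n(h)\,\one[h(x)\ne g(x)]\le B(x)-W_n(g),
\label{eq:parts}
\end{equation}
because $g$ lies in one of the parts $\cG_x^{\pm}$, and $h$ lies in the other when $h(x)\ne g(x)$. Multiplying (\ref{eq:lip}) by $W_n(h)$, and using (\ref{eq:parts}) and $u_g(z)>0$, we get
\[
W_n(h)\,u_h(z)\le W_n(\cG)\,u_g(z)+\lambda\int\big(B(x)-W_n(g)\big)\,d(\nu+\nu_z)(x).
\]
The right side does not depend on $h$. Take the supremum over $h\in\cG$ and average over $z=z_{n+1}$. Since $\E_z\,u_g(z)=1$ and $\E_z\,\nu_z=\nu$,
\[
\E_{z_{n+1}}W_{n+1}(\cG)\le W_n(\cG)-2\lambda W_n(g)+2\lambda\,\E_{x\sim\nu}B(x).
\]
This holds for every $g\in\cG$, so we may replace $W_n(g)$ by its supremum $W_n(\cG)$. Now average over $z_1,\dots,z_n$. As $\nu$ does not depend on these bags, the two expectations can be exchanged:
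\begin{equation}
\E\,W_{n+1}(\cG)\le(1-2\lambda)\,\E\,W_n(\cG)+2\lambda\,\E_{x\sim\nu}\big[\E\,W_n(\cG_x^+)+\E\,W_n(\cG_x^-)\big].
\label{eq:recursion}
\end{equation}
Both coefficients are positive. By the induction hypothesis for $\cG$ and for each $\cG_x^\pm$, followed by Lemma \ref{lem:split}, the right side is at most
\[
(1+2\lambda^2)^n\big(1-2\lambda+2\lambda(1+\lambda)\big)\Phi(\cG)=(1+2\lambda^2)^{n+1}\Phi(\cG).
\]
This completes the induction. \qed

\subsection{Proof of Theorem \ref{thm:main}}

For $|t|\le1/2$ we have $\ln(1+t)\ge t-t^2$. Indeed, the difference vanishes at $0$, and its derivative $t(1+2t)/(1+t)$ has the sign of $t$ for $t>-1/2$.

Suppose that some $h$ has $\er_D^L(h)-\er_S^L(h)>\epsilon=12\lambda$. The numbers $t_i=u_h(z_i)-1$ satisfy $|t_i|\le2\lambda$ and $\sum_it_i>12m\lambda^2$. Therefore
\[
\ln W_m(\cH)\ge\ln W_m(h)\ge\sum_{i=1}^m(t_i-t_i^2)>8m\lambda^2.
\]
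By Markov's inequality, Lemma \ref{lem:wealth} and (\ref{eq:phi}), this has probability at most
\[
e^{-8m\lambda^2}(1+2\lambda^2)^m\cdot2\lambda^{-d}\le2\lambda^{-d}e^{-6m\lambda^2}=2\Big(\frac{12}{\epsilon}\Big)^de^{-m\epsilon^2/24},
\]
as claimed. \qed

\subsection{Proof of Corollary \ref{cor:instance}}

Consider a bag $z$ with label proportion $q$. Let $a$ and $b$ be the fractions of the bag that are false positives and false negatives for $h$. Then $\ell_h(z)=|a-b|$, $a\le1-q$ and $b\le q$, so
\[
e_h(z)=a+b=|a-b|+2\min(a,b)\le\ell_h(z)+2\eta(z).
\]
Take expectations and apply Corollary \ref{cor:sample}. \qed

\begin{thebibliography}{99}

\bibitem{anthony}
M.~Anthony and P.~L. Bartlett.
\emph{Neural Network Learning: Theoretical Foundations}.
Cambridge University Press, 1999.

\bibitem{blumer}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth.
Learnability and the Vapnik--Chervonenkis dimension.
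\emph{Journal of the ACM}, 36(4):929--965, 1989.

\bibitem{prod}
N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz.
Improved second-order bounds for prediction with expert advice.
\emph{Machine Learning}, 66:321--352, 2007.

\bibitem{csikos}
M.~Csik\'os and N.~H. Mustafa.
Optimal approximations made easy.
arXiv:2008.08970, 2020.

\bibitem{goel}
S.~Goel, S.~Hanneke, S.~Moran, and A.~Shetty.
Adversarial resilience in sequential prediction via abstention.
arXiv:2306.13119, 2023.

\bibitem{hanneke}
S.~Hanneke.
Activized learning: Transforming passive to active with improved label complexity.
\emph{Journal of Machine Learning Research}, 13:1469--1587, 2012.

\bibitem{haussler}
D.~Haussler.
Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension.
\emph{Journal of Combinatorial Theory, Series A}, 69(2):217--232, 1995.

\bibitem{ledoux}
M.~Ledoux and M.~Talagrand.
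\emph{Probability in Banach Spaces}.
Springer, 1991.

\bibitem{li}
G.~Li, L.~Chen, A.~Javanmard, and V.~Mirrokni.
Optimistic rates for learning from label proportions.
arXiv:2406.00487, 2024.

\bibitem{ma}
T.~Ma, W.~Wang, Y.~Zhang, D.-D. Wu, T.~Ishida, G.~Niu, and M.~Sugiyama.
Rethinking learning from label proportions via moment matching.
arXiv:2610.21262, 2026.

\bibitem{pajor}
A.~Pajor.
\emph{Sous-espaces $\ell_1^n$ des espaces de Banach}.
Hermann, 1985.

\bibitem{portier}
F.~Portier.
A uniform relative deviation inequality for VC-subgraph classes.
arXiv:2607.11719, 2026.

\bibitem{sabato}
S.~Sabato and N.~Tishby.
Multi-instance learning with any hypothesis class.
\emph{Journal of Machine Learning Research}, 13:2999--3039, 2012.

\bibitem{sauer}
N.~Sauer.
On the density of families of sets.
\emph{Journal of Combinatorial Theory, Series A}, 13(1):145--147, 1972.

\bibitem{vc}
V.~N. Vapnik and A.~Ya. Chervonenkis.
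On the uniform convergence of relative frequencies of events to their probabilities.
\emph{Theory of Probability and Its Applications}, 16(2):264--280, 1971.

\bibitem{waudby}
I.~Waudby-Smith and A.~Ramdas.
Estimating means of bounded random variables by betting.
\emph{Journal of the Royal Statistical Society, Series B}, 86(1):1--27, 2024.

\bibitem{yu}
F.~X. Yu, K.~Choromanski, S.~Kumar, T.~Jebara, and S.-F. Chang.
On learning from label proportions.
arXiv:1402.5902, 2014.

\end{thebibliography}
\end{document}
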